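# Exact Dimension Laws for Contractive Tanh Reservoirs with I.I.D. Input: Dense Weights and the Wide Gaussian Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The state dimension of a contractive echo state network is at most input entropy divided by contraction. Equality is known for separated similarity maps, but tanh networks are neither linear nor conformal. We determine their dimension for i.i.d. input from a finite alphabet containing two linearly independent symbols. Let the recurrent matrix have norm below one and nonzero minors, and let the leak rate be one or at most one half. Then, for almost every input matrix, the dimension is given by the Kaplan–Yorke formula, with the information that the state holds about the last symbol as the entropy. For Gaussian networks without leak, with gain below one half and nonzero symbols, this information is the full input entropy with probability tending to one as the width grows. In the same limit, any fixed number of leading Lyapunov exponents converge to one explicit mean-field value, and the dimension converges to input entropy divided by that value. In particular, the limiting dimension is smaller than the input entropy in bits, however close the recurrent norm is to one.

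## 1 Introduction

A contractive echo state network (ESN) turns each input history into a single state [13]. Singh, Nampalle and Raman [22] asked how large the resulting state distribution is. Treating the network as an iterated function system (IFS), they bounded its information dimension by input entropy over a contraction exponent, with equality for separated similarity maps. Their experiments suggest that entropy over the top Lyapunov exponent also predicts the dimension of Gaussian tanh networks, and they left exact laws for such networks open. This paper takes up that question: *what is the state dimension of the standard tanh reservoir, and why should a conformal formula describe it?*

The dimension theory of non-conformal systems has advanced considerably. Feng and Simon [11] proved that the Kaplan–Yorke dimension [15] is an upper bound for $C^1$ systems. They also proved equality for typical translations of certain triangular, conformal and product systems. Brown and Rodriguez Hertz [7] established exact dimensionality and a Ledrappier–Young formula. Building on [2, 25], Li, Pan and Zhang [18] proved the dimension formula for Zariski dense *affine* systems in every dimension. Li, Pan, Tong and Xu [17] treated separated nonlinear systems in the *plane*, under domination and irreducibility. For random neural networks, mean-field theory predicts the top Lyapunov exponent [19, 20] and, more recently, the whole spectrum [8, 24].

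**Why the standard network needs more.** A tanh reservoir is nonlinear, has arbitrary dimension, and need not have a dominated splitting. Its Jacobians all come from one matrix, so irreducibility has to be extracted from the activation. Moreover, dimension concerns arbitrarily fine scales, and hence arbitrarily long times at fixed width. A mean-field calculation that sends the width to infinity first does not control it.

Our main message is that width restores the conformal law. At finite width the dimension depends on the Lyapunov spectrum through the Kaplan–Yorke formula. In a wide contractive Gaussian network without leak, the exponents entering this formula merge, and
$$\dim_I(\mu)\longrightarrow \frac{H(p)}{\chi_\infty},$$
where $\chi_\infty$ is computed from a scalar recursion.

**Contributions (informal).** All results concern i.i.d. input from a finite alphabet with two linearly independent symbols.

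1. We prove an exact dimension law for every contractive recurrent matrix with nonzero minors and almost every input matrix, within a stated range of leak rates (Theorem 3.1). Overlaps are allowed and enter through the entropy term.
2. For wide contractive Gaussian networks without leak and with nonzero symbols, we identify the leading infinite-time exponents and the limiting dimension (Theorem 4.2).
3. Without leak, for recurrent norm below $1/2$ and linearly independent symbols, we find the exact threshold for full dimension for almost every input matrix (Theorem 5.1).

Proofs are in Appendix A.

## 2 Setup: Tanh Reservoirs as Analytic IFS

### 2.1 The model

Let $\Sigma\subset\mathbb R^d$ be finite, and let $(U_t)_{t\in\mathbb Z}$ be i.i.d. with a law $p$ that charges every symbol. With $\phi=\tanh$ applied coordinatewise, put
$$x_{t+1}=F_{U_t}(x_t),\qquad F_s(x)=(1-\alpha)x+\alpha\phi(Wx+v_s),\qquad v_s=W_{\rm in}s .$$
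A bias is included by giving the symbols a constant coordinate.

**Assumption 2.1 (Dense contractive reservoir).** *The alphabet contains two linearly independent vectors. The matrix $W$ has $\|W\|_{\rm op}<1$, and all its square minors are nonzero. Either $\alpha=1$ or $0<\alpha<1/(1+\|W\|_{\rm op})$.*

Gaussian and Haar orthogonal matrices have nonzero minors almost surely. The condition on $\alpha$ makes $(1-\alpha)I+\alpha DW$ invertible for every diagonal $D$ with entries in $(0,1]$. Hence each $F_s$ is a contracting analytic embedding of $X=[-2,2]^N$ into its interior. We write $X_t$ for the stationary state process, $\mu$ for the law of $X_0$, and $K$ for the reachable set.

### 2.2 Exponents, entropy and dimension

Let $0<\chi_1\le\dots\le\chi_N$ be the *negatives* of the Lyapunov exponents of the Jacobians $DF_{U_t}(X_t)$. The Kaplan–Yorke function is
$$\mathcal D(h)=\max\Big\{\sum_i\gamma_i:\ 0\le\gamma_i\le1,\ \sum_i\gamma_i\chi_i\le h\Big\}.$$
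It spends the entropy $h$ on the most slowly contracting directions first. The *retained entropy*, also called Furstenberg entropy, is
$$h_*=I(U_{-1};X_0)\le H(p).$$
Equality holds if the sets $F_s(K)$ are disjoint.

The information dimension $\dim_I(\mu)$ is the limit, as $r\to0$, of the entropy of $X_0$ quantized at mesh $r$, divided by $\log(1/r)$. The stationary measure of finitely many contracting $C^{1+\beta}$ diffeomorphisms is exact dimensional [7, Corollary 2.7 and Theorem 2.12]. So $\dim_I(\mu)$ is also the almost sure local dimension and the Hausdorff dimension of $\mu$. We use this result only in Corollary 4.3 and Theorem 5.1.

## 3 An Exact Entropy–Lyapunov Law

**Theorem 3.1 (Dimension of a dense tanh reservoir).** *Under Assumption 2.1, for Lebesgue-almost every $W_{\rm in}$ and every positive $p$, the information dimension exists and*
$$\dim_I(\mu)=\mathcal D(h_*).$$

Because tanh is bounded, wide networks without leak rarely have overlaps. Throughout, $Z$ denotes a standard normal variable.

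**Corollary 3.2 (Gaussian input weights).** *Under Assumption 2.1 with $\alpha=1$, let $W_{\rm in}$ have independent $\mathcal N(0,1)$ entries. Put $\theta=\mathbb P\big(|Z|\min_{s\ne s'}|s-s'|<2\big)<1$. With probability at least $1-|\Sigma|^2\theta^N$,*
$$\dim_I(\mu)=\mathcal D(H(p))\qquad\text{for every positive }p.$$

**Mechanism.** Each future input sequence defines a nonlinear projection that forgets the quickly contracting directions. If its fibres carry entropy, then at most small scales $\mu$ consists of parallel sheets with proportional projections. Changing the future slides the sheets against each other. The measure on a sheet is thereby forced to be periodic, so it fills the slow directions.

Gaining dimension by moving fibres is an idea of Wu [25], developed in [17, 18] through sumset estimates. The formula with $h_*$ is the nonlinear counterpart of [18, Theorem 1.2]. Our argument instead produces exact translation invariance, in the spirit of [4], and does not need a simple spectrum.

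## 4 The Conformal Limit of Wide Gaussian Reservoirs

**Assumption 4.1 (Gaussian reservoir).** *The alphabet and $p$ are fixed. The alphabet contains two linearly independent vectors and does not contain $0$. We take $\alpha=1$ and $0<g<1/2$. All entries of $W$ and $W_{\rm in}$ are independent, with laws $\mathcal N(0,g^2/N)$ and $\mathcal N(0,1)$ respectively.*

The input scale is absorbed in the symbols. Since $\|W\|_{\rm op}\to2g$, Assumption 2.1 holds with probability tending to one. Let $(q_t)$ be the stationary solution of
$$q_{t+1}=g^2\,\mathbb E_Z\,\phi(\sqrt{q_t}Z)^2+|U_t|^2. \tag{1}$$
This recursion contracts by a factor $g^2$. Define
$$\gamma(q)=g\big(\mathbb E_Z\,\phi'(\sqrt qZ)^2\big)^{1/2},\qquad \chi_\infty=-\mathbb E\log\gamma(q_0).$$

**Theorem 4.2 (The entropy–contraction law at large width).** *Under Assumption 4.1, the following limits hold in probability as $N\to\infty$.*

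*(i) $\chi_k\to\chi_\infty$ for every fixed $k$.*

*(ii) $\dim_I(\mu)\to H(p)/\chi_\infty$.*

Here the exponents and the dimension belong to one finite network, run forever with the same weights.

**Corollary 4.3 (Reachable set).** *Under Assumption 4.1, suppose all symbols have the same norm. Then the Hausdorff and upper Minkowski dimensions of $K$ converge in probability to $\log|\Sigma|/\chi_\infty$.*

**Mechanism.** After a long time, tangent directions depend on $W$ in an uncontrolled way. We therefore prove a growth estimate for *all* directions at once. There are about $\exp(CN\log^3N)$ directions to consider at the required precision. Each sufficiently new input word reveals fresh randomness in $W$ and misbehaves with probability at most $e^{-cN}$. So no direction can misbehave on $\log^4N$ such words.

## 5 A Criticality Principle for Reservoir Design

### 5.1 An exact threshold for full dimension

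The threshold in [22] is a necessary condition. Under stronger contraction we obtain a necessary and sufficient one, at every width and with overlaps allowed.

**Theorem 5.1 (Full-dimensional states).** *Under Assumption 2.1, suppose that $\alpha=1$, $\|W\|_{\rm op}<1/2$, and the symbols are linearly independent. For each positive $p$ and almost every $W_{\rm in}$, we have $\dim_I(\mu)=\mathcal D(H(p))$. In particular, $\dim_I(\mu)=N$ if and only if*
$$H(p)\ \ge\ \sum_i\chi_i=-\log|\det W|-\sum_i\mathbb E\log(1-X_{0,i}^2).$$

### 5.2 Design rules

These rules apply under Assumption 4.1.

**Rule 1: tune the mean-field exponent.** Gain and input scale satisfying $\chi_\infty=H(p)/d_{\rm target}$ give limiting dimension $d_{\rm target}$. No separate tuning for separation is needed.

**Rule 2: do not read dimension from the operator norm.** As $g\uparrow1/2$, the norm-based bound $H(p)/|\log 2g|$ diverges. But $\chi_\infty>\log2$, so the true limit stays below $H(p)/\log2$. Adding neurons or approaching the boundary of contractivity does not remove this ceiling.

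## 6 Discussion, Limitations and Conclusion

**Limitations.** *Inputs.* We use independence of past and future, so Markov and continuous inputs are not covered. *Overlaps.* Outside Corollary 3.2 and Theorem 5.1, we do not compute $h_*$. *Ensemble.* The wide limit is proved for Gaussian weights without leak and with $g<1/2$, and we give no useful rate. *Learning.* The results concern geometry and do not bound readout risk.

**Conclusion.** In the contractive regimes treated here, the dense tanh reservoir has an exact dimension law. For wide Gaussian reservoirs this law reduces to entropy divided by contraction, which justifies the empirical predictor used in [22].

## A Proofs and Technical Details

Sections A.1–A.5 work at fixed $N$ under Assumption 2.1. Sections A.6–A.8 treat the wide limit.

### A.1 Preliminaries: normal coordinates

Write $\omega=(a,w)\in\Sigma^{\mathbb Z}$, with past $a$ and future $w$. Let $T$ be the shift, $\pi a=X_0$, and $\Phi^n_\omega=F_{\omega_{n-1}}\circ\dots\circ F_{\omega_0}$. Let $\kappa_1<\dots<\kappa_J$ be the distinct values of the $\chi_i$. Put $k_j=\#\{i:\chi_i\le\kappa_j\}$ and $k_0=\kappa_0=0$.

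A polynomial has *weight* $\rho$ if each of its monomials $y^m$ satisfies $\sum m_i\chi_i=\rho$. The first $k$ components of a map $\Psi$ are denoted $\Psi^{\le k}$. A finite measurable function of $T^n\omega$ is bounded in probability, uniformly in $n$. We call such factors *tight*.

The next lemma is a version of the non-stationary normal form theorem [5, 14].

**Lemma A.1.** *For $\omega$ in an invariant set of full measure there are analytic embeddings $\Psi_\omega:X\to\mathbb R^N$, measurable in $\omega$, with $\Psi_\omega(X_0)=0$ and the following properties.*

*(a) $D\Psi_\omega(X_0)$ maps the Oseledets space of $\kappa_j$ isometrically onto the block of coordinates $k_{j-1}<i\le k_j$.*

*(b) $\Psi_{T^n\omega}\circ\Phi^n_\omega=Q^n_\omega\circ\Psi_\omega$ for a polynomial automorphism $Q^n_\omega$. The $i$-th components of $(Q^n_\omega)^{\pm1}$ have weight $\chi_i$. For each $\varepsilon>0$ their coefficients are at most $C_\varepsilon(\omega)C_\varepsilon(T^n\omega)e^{(\mp\chi_i+\varepsilon)n}$, with $C_\varepsilon$ finite and measurable.*

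*(c) If $\omega$ and $\omega'$ have the same future, then $\Psi_\omega^{\le k_j}$ is a polynomial function of $\Psi_{\omega'}^{\le k_j}$.*

*Proof.* **Step 1: jets.** On a small complex neighbourhood $\Omega=\{\operatorname{dist}(\cdot,X)<\delta\}$, all $F_s$ are holomorphic self-maps with Lipschitz constant $L'<1$. Fix an integer $n_*>\chi_N/|\log L'|$.

Let $\mathcal J_\omega$ be the algebra of real $n_*$-jets of functions vanishing at $X_0$. Push a jet $f$ along the orbit to a jet $f_n$ at $X_n$, and identify $f_n$ with its Taylor polynomial. Oseledets' theorem gives $\mathcal J_\omega=\bigoplus_\rho\mathcal J^\rho_\omega$, where nonzero elements of $\mathcal J^\rho_\omega$ satisfy $|f_n|=e^{\rho n+o(|n|)}$ as $n\to\pm\infty$. Bounding products in both time directions gives $\mathcal J^\rho\mathcal J^{\rho'}\subset\mathcal J^{\rho+\rho'}$.

Taking differentials is an equivariant surjection onto covectors. We can therefore choose $f^i\in\mathcal J^{\chi_i}_\omega$ measurably, with differentials as in (a). Their monomials of degrees $1,\dots,n_*$ form a basis of $\mathcal J_\omega$. Hence those of weight $\rho$ span $\mathcal J_\omega^\rho$.

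**Step 2: extension.** Let $f\in\mathcal J^\rho_\omega$ with $\rho\le\chi_N$. The function $f_{n+1}\circ F_{\omega_n}-f_n$ has zero jet at $X_n$. By the Schwarz lemma, it is at most $e^{\rho n+o(n)}L'^{\,n_*n}$ on $\Phi^n_\omega(\Omega)$. These bounds are summable, so $\hat f=\lim f_n\circ\Phi^n_\omega$ exists on $\Omega$ and has jet $f$. The same estimate gives
$$\hat f=\widehat{f_n}\circ\Phi^n_\omega,\qquad \sup_\Omega|\widehat{f_n}|\le e^{\rho n+o(n)}.$$
It also gives a uniqueness principle: if $G=G_n\circ\Phi^n_\omega$ for holomorphic $G_n$ with $\sup|G_n|\le e^{\chi_Nn+o(n)}$, and $G$ has zero jet at $X_0$, then $G=0$. In particular, extension respects products of total weight at most $\chi_N$.

**Step 3: conclusion.** Set $\Psi_\omega=(\hat f^1,\dots,\hat f^N)$. Expanding transported jets in monomials gives (b).

Each $\Psi_\omega$ is an embedding on a ball of positive measurable radius about $X_0$. By recurrence, $\Phi^n_\omega(X)$ lies in the corresponding ball for $T^n\omega$ for some $n$. So (b) shows that $\Psi_\omega$ is an embedding on $X$.

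For (c), write $\omega'=(a',w)$. By Step 2 and Cauchy's estimates, the jet of $\hat f^i-\hat f^i(\pi a')$ at $\pi a'$ lies in $\bigoplus_{\rho\le\chi_i}\mathcal J^\rho_{\omega'}$. The uniqueness principle identifies this function with the extension of its jet. ∎

**Projections.** By Fubini, fix a past $a^*$ such that $(a^*,w)$ is in the set of Lemma A.1 for almost every $w$. For $0<j<J$, let $P^j_w$ be $\Psi^{\le k_j}_{(a^*,w)}$, rescaled to be 1-Lipschitz. Put $P^0_w=0$ and $P^J_w=\mathrm{id}$. By (c),
$$|P^j_wx-P^j_wx'|\asymp|\Psi_\omega^{\le k_j}x-\Psi_\omega^{\le k_j}x'|\qquad(x,x'\in X), \tag{2}$$
with constants depending measurably on $\omega$. By (b) and (c), the maps $P^j_w$ and $P^j_{Tw}\circ F_{w_0}$ have the same level sets, and their derivatives have the same kernels.

### A.2 Entropy of the projections

Let $[y]_R$ be the cell containing $y$ in a grid of mesh $e^{-R}$. All grids in a given space share an independent translation, uniform in the unit cube, on which we always condition. Define
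$$I_j=I(U_{-1};P^j_wX_0\mid w),\qquad d_j=\sum_{i\le j}\frac{I_i-I_{i-1}}{\kappa_i}.$$
Then $0=I_0\le\dots\le I_J=h_*$. We need the following entropy form of the Ledrappier–Young formula [7, 16].

**Lemma A.2.** *(a) $H([P^j_wX_0]_R\mid w)=d_jR+o(R)$. In particular, $d_j\le k_j$ and $\dim_I(\mu)=d_J$.*

*(b) If $m\to\infty$ and $R/m\to\rho>\kappa_j$, then $I(U_{-m:-1};[P^j_wX_0]_R\mid w)=mI_j+o(m)$.*

*Proof.* Put $O(x)=[P^j_{T^nw}\Phi^n_\omega x]_R$ and $e(n,R)=I(U_{-1};O(X_0)\mid w)$. Suppose $n\to\infty$ and $R/n\to\rho\notin\{\kappa_0,\dots,\kappa_J\}$. Let $i\le j$ be maximal with $\kappa_i<\rho$. We show that $e(n,R)\to I_i$.

**Step 1: upper bound.** If $i=j$, then $O(X_0)$ is a function of $(w,P^j_wX_0)$. If $i<j$, resample a state $x$ conditionally on $(w,P^i_wX_0)$. Then $\Psi^{\le k_i}_\omega x=0$. By Lemma A.1(b), $|\Psi_{T^n\omega}\Phi_\omega^nx|$ is at most a tight factor times $e^{-(\kappa_{i+1}-\varepsilon)n}=o(e^{-R})$.

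By (2) and the random translation, $O(x)=O(X_0)$ with probability tending to one. Since $U_{-1}$ takes finitely many values, these two observations carry the same information about it up to $o(1)$. The information in $O(x)$ is at most $I_i$.

**Step 2: lower bound.** Now resample $x$ conditionally on $(w,O(X_0))$. By (2) and the bound on $(Q^n_\omega)^{-1}$, the distance $|P^i_wx-P^i_wX_0|$ is at most a tight factor times $e^{(\kappa_i+\varepsilon)n-R}\to0$. Data processing and lower semicontinuity of mutual information give $\liminf e(n,R)\ge I_i$.

**Step 3: summation.** By the chain rule and stationarity,
$$I(U_{-m:-1};[P^j_wX_0]_R\mid w)=\sum_{n<m}e(n,R).$$
Dominated convergence proves (b). If $m=\lceil CR\rceil$ with $C$ large, contraction shows that the left side differs from the entropy in (a) by $O(1)$. Dominated convergence then gives (a). ∎

### A.3 The activation forces irreducibility

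Fix $0<j<J$, and write $k=k_j$ and $P_w=P^j_w$. Let $\Theta_w$ be the wedge product of the differentials of the components of $P_w$. It is a nowhere vanishing analytic $k$-form.

**Proposition A.3.** *For $W_{\rm in}$ outside a null set independent of $p$ and $j$, and for every $x\in K$, no proper subspace of $\Lambda^k(\mathbb R^N)^*$ contains $\Theta_w(x)$ almost surely.*

*Proof.* Label two linearly independent symbols $1$ and $2$. The map $W_{\rm in}\mapsto(v_1,v_2)$ is a linear surjection, so it suffices to exclude a null set of pairs.

**Step 1: choice of $v_1$.** The fixed point of $F_1$ is $x^*=\phi(z)$, where $z-W\phi(z)=v_1$. This equation defines an analytic diffeomorphism between $z$ and $v_1$. The eigenvalues of $DF_1(x^*)$ are $\lambda_i=1-\alpha+\alpha\tau_i$, where the $\tau_i$ are the eigenvalues of $DW$ and $D=\operatorname{diag}\phi'(z)$.

We claim that, for almost every $v_1$, the numbers $\lambda^m$ with $m\in\mathbb N^N$ are distinct. For $m\ne m'$, the product of $\lambda^m-\lambda^{m'}$ over all orderings of the eigenvalues is a polynomial in $D$. It suffices to show that this polynomial is nonzero.

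Take $D=\operatorname{diag}(t^{e_i})$, with $0<e_1<\dots<e_N$ rationally independent and $t\downarrow0$. The leading principal minors of $W$ are nonzero, so the $i$-th elementary symmetric function of $\tau$ has order $t^{e_1+\dots+e_i}$. Thus $|\tau_i|\asymp t^{e_i}$ after reordering. Every nonzero polynomial in $\tau$ then has a single dominant monomial, which proves the claim.

Poincaré's linearization theorem, followed by pullback under iterates of $F_1$, gives an analytic map $\zeta:\operatorname{int}X\to\mathbb C^N$ with
$$\zeta_i\circ F_1=\lambda_i\zeta_i$$
and everywhere independent differentials. For a $k$-subset $I$ of the indices, write $d\zeta_I=\bigwedge_{i\in I}d\zeta_i$ and $\lambda_I=\prod_{i\in I}\lambda_i$. For a family $\mathcal I$ of such subsets, let $\mathcal U^{\mathcal I}$ be the complex bundle spanned by the $d\zeta_I$ with $I\in\mathcal I$.

**Step 2: choice of $v_2$.** The map $v_2\mapsto F_2x^*$ is analytic and open. So for almost every $v_2$, all $\zeta_i(F_2x^*)$ are nonzero.

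We also claim that, for almost every $v_2$, no nonzero proper $\mathcal U^{\mathcal I}$ is invariant under $F_2$, for any $k$. There are finitely many such bundles, and invariance is an analytic condition. If the claim fails, some $\mathcal U=\mathcal U^{\mathcal I}$ is therefore invariant for every $v_2$. That is,
$$\mathcal U_x=\big((1-\alpha)I+\alpha\operatorname{diag}\phi'(z)\,W\big)^*\,\mathcal U_{(1-\alpha)x+\alpha\phi(z)}$$
for all $x\in\operatorname{int}X$ and $z\in\mathbb R^N$.

If $\alpha=1$, the right side does not depend on $x$, so $\mathcal U$ is constant. If $\alpha<1$, compare $z$ with $-z$. Since $\phi'$ is even, $\mathcal U$ takes the same value at the two points $(1-\alpha)x\pm\alpha\phi(z)$. Its derivative therefore vanishes on an open set, and again it is constant.

This constant subspace is invariant under $(1-\alpha)I+\alpha DW$ for an open set of diagonal $D$, hence for all diagonal $D$. Scaling $D$ to infinity gives invariance under every $DW$, and so under $W$ and all invertible diagonal matrices. The diagonal matrices force it to be spanned by coordinate wedges. All $k\times k$ minors of $W$ are nonzero, so it is the whole space. This contradiction proves the claim.

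**Step 3: an analytic function vanishing on $K$ is zero.** Expand the function as $\sum c_m\zeta^m$ near $x^*$, and evaluate it at $F_1^nF_2x^*\in K$. For large $n$,
$$\sum_m c_m\,\zeta(F_2x^*)^m(\lambda^m)^n=0.$$
Suppose some $c_m\neq0$, and keep the finitely many nonzero terms with largest $|\lambda^m|$. After normalization they form a nonzero trigonometric polynomial in $n$ that tends to zero. This is impossible.

**Step 4: the span of the forms.** Let $\mathcal U_x$ be the smallest subspace containing $\Theta_w(x)$ almost surely. Choose futures $w_l$ whose forms are dense in the support of the law of $\Theta_w$, in the uniform topology. Then the $\Theta_{w_l}(x)$ span $\mathcal U_x$ for every $x$.

The forms $F_s^*\Theta_w$ and $\Theta_{sw}$ are pointwise proportional, and $p(s)>0$. Hence $F_s^*\mathcal U_{F_sx}\subset\mathcal U_x$. The subset of $\operatorname{int}X$ where $\dim\mathcal U_x$ is minimal is thus closed and forward invariant, so it contains $K$. Step 3, applied to the minors of $(\Theta_{w_l})_l$, shows that the dimension is constant. Therefore $\mathcal U$ is a nonzero analytic bundle, invariant under all $F_s$. We complexify it.

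The $\lambda_I$ are distinct, so $\mathcal U_{x^*}=\mathcal U^{\mathcal I}_{x^*}$ for some $\mathcal I$. Near $x^*$, the bundle has a unique basis of the form
$$d\zeta_I+\sum_{I'\notin\mathcal I}M_{II'}\,d\zeta_{I'},\qquad I\in\mathcal I .$$
Invariance gives $M_{II'}\circ F_1=(\lambda_I/\lambda_{I'})M_{II'}$. By Step 1, no $\lambda^m$ equals $\lambda_I/\lambda_{I'}$, so every Taylor coefficient of $M_{II'}$ vanishes. Thus $\mathcal U=\mathcal U^{\mathcal I}$ everywhere, and Step 2 shows that it is the whole space. ∎

### A.4 Slow directions fill first

Keep the notation and the generic $W_{\rm in}$ of Section A.3, and assume $I_{j+1}>I_j$. Fix $\kappa_j<\rho_1<\rho_2<\kappa_{j+1}$. For an integer $m\to\infty$, let $R$ be independent and uniform on $[\rho_1m,\rho_2m]$, and put $r=e^{-R}$.

**Lemma A.4 (A companion at most scales).** *For every $\eta>0$ there is $\Lambda$ such that, for large $m$, one can couple a past $b$ to $(a,w,R)$ with the following properties.*

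*(a) Given $R$, the law of $b$ is at most $\Lambda$ times the law of $a$.*

*(b) The pasts $a$ and $b$ share their last $\lceil\sqrt m\rceil$ symbols, $P_w\pi b=P_w\pi a$, and $|\pi b-\pi a|\le\Lambda r$.*

*(c) With probability at least $1-\eta$, we have $|\pi b-\pi a|\ge r/\Lambda$.*

*Proof.* **Step 1: an invariant subspace.** Let $\mathcal F_n=\sigma(w,P_wX_0,U_{-n:-1})$, and let $\nu_\omega$ be the conditional law of $X_0$ given $\mathcal F_0$. Level sets are equivariant, so the conditional law given $\mathcal F_n$ is the image of $\nu_{T^{-n}\omega}$ under $\Phi^n_{T^{-n}\omega}$.

Let $y_\omega$ be block $j+1$ of $\Psi_\omega$. On the support of $\nu_\omega$, the earlier blocks vanish. There, Lemma A.1 gives $y_{T\omega}\circ F_{w_0}=A_\omega y_\omega$, where $A_\omega$ represents the Jacobian on the Oseledets space of $\kappa_{j+1}$ in orthonormal bases. Both $A_\omega$ and its inverse are uniformly bounded.

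Let $Y_\omega$ be the range of the covariance matrix of $y_\omega$ under $\nu_\omega$. Almost surely $X_0\in\operatorname{supp}\nu_\omega$, so $y_\omega$ maps this support into $Y_\omega$. Since $(F_{w_0})_\#\nu_\omega\ll\nu_{T\omega}$, we have $A_\omega Y_\omega\subset Y_{T\omega}$. By ergodicity, the dimension is constant and the inclusion is an equality. Moreover $Y_\omega\ne0$, since otherwise $P_w^{j+1}X_0$ would be $\mathcal F_0$-measurable and $I_{j+1}=I_j$.

**Step 2: the scales that occur.** Put
$$g_n=\big\|A_{T^{-1}\omega}\cdots A_{T^{-n}\omega}|_{Y_{T^{-n}\omega}}\big\|_{\rm op}.$$
The sequence $-\log g_n$ has bounded increments and is asymptotic to $n\kappa_{j+1}$.

Fix a small $\varepsilon$. Choose a set $G$ of positive measure on which $C_\varepsilon$ and $\sup_X|\Psi_\omega|$ are bounded, and the nonzero covariance eigenvalues are bounded below. Call $n$ *good* if $T^{-n}\omega\in G$.

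At a large good time, consider the conditional law given $\mathcal F_n$. Under it, block $j+1$ of $\Psi_\omega$ has diameter $O(g_n)$ and total variance at least $cg_n^2$. The later blocks are $o(g_n)$ by Lemma A.1(b). Hence the law of the state itself has diameter at most $C(\omega)g_n$ and variance at least $g_n^2/C(\omega)$.

Assign to $R$ the first $n$ with $-\log g_n\ge R$. This $n$ is asymptotic to $R/\kappa_{j+1}$, and each $n$ is assigned to a set of $R$ of bounded length. By the ergodic theorem, the density of those $n$ with no good time in $[n,n+n_1]$ tends to zero as $n_1\to\infty$.

Consequently there is $\Lambda_0$ such that the following holds with probability at least $1-\eta/2$ for large $m$. For some $n\ge\sqrt m$, the law of $X_0$ given $\mathcal F_n$ has diameter at most $\Lambda_0r$ and variance at least $r^2/\Lambda_0^2$.

**Step 3: resampling.** Given $R$, the first such $n$ is a stopping time $\tau$. Draw $M$ independent pasts conditionally on $\mathcal F_\tau$, taking them all equal to $a$ if $\tau=\infty$. Each has the law of $a$.

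On $\{\tau<\infty\}$, each resampled state is at distance at least $r/(2\Lambda_0)$ from $\pi a$ with conditional probability at least $\Lambda_0^{-4}/2$. Let $b$ be the first past with this property, or the first past if there is none. Its law is at most $M$ times that of $a$. Taking $M$ large proves the lemma. ∎

**Blow-ups.** We average over scales, as in [12]. Fix a radially nonincreasing Lipschitz function with $1_{B(0,1)}\le\psi\le1_{B(0,2)}$. The *blow-up* of a probability measure $\nu$ at $x$ is its image under $y\mapsto(y-x)/r$, normalized so that $\psi$ has integral one. Summing over grid cubes of diameter $r$ gives
$$\int\frac{\nu(B(x,tr))}{\nu(B(x,r))}\,d\nu(x)\le(Ct)^N\qquad(t\ge1,\ r>0). \tag{3}$$

Thus blow-ups at $\nu$-random points are tight in the vague topology. Every limit in law almost surely has polynomial growth and contains $0$ in its support. By (3) and Jensen's inequality, the entropy of $\nu$ at mesh $r$ equals
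$$-\int\log\Big(\int\psi\big((y-x)/r\big)\,d\nu(y)\Big)d\nu(x)+O(1). \tag{4}$$

**Proposition A.5.** *If $0<j<J$ and $I_{j+1}>I_j$, then $d_j=k_j$.*

*Proof.* Let $u=U_{-m:-1}$, and let $\mu_u$ be the law of $X_0$ given $u$.

**Step 1: the blow-ups of $P_w\mu_u$ and $P_w\mu$ at $P_wX_0$ agree asymptotically in probability.** The sequence $\beta_l=I(u;[P_wX_0]_{l\log2}\mid w)$ is nondecreasing. By Lemma A.2(b), it increases by only $o(m)$ over a range of scales slightly larger than that of $R$. With $l=\lfloor R/\log 2\rfloor$ and fixed $l_1,l_2$, it follows that
$$\mathbb E(\beta_{l+l_2}-\beta_{l-l_1})\to0 .$$
This difference is an expected relative entropy. It compares the two measures on cells of level $l+l_2$, after conditioning both on the cell of level $l-l_1$ containing $P_wX_0$. Pinsker's inequality makes them close in total variation.

For large $l_1$, that coarse cell contains any prescribed ball $B(P_wX_0,tr)$ with high probability. By (3), the ball of radius $r$ carries a fraction of the cell's mass that is bounded below in probability, for both measures. Testing against compactly supported Lipschitz functions and taking $l_2$ large proves the claim.

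**Step 2: $\mu_u$ is flat at scale $r$.** Let $S(a)$ be the sum of the first $j$ Oseledets spaces. It is characterized by backward growth, so it depends only on $a$. The map $DP_w(\pi a)$ is invertible on $S(a)$.

By Lemma A.1(b), on $\operatorname{supp}\mu_u$ the coordinates of $\Psi_\omega$ beyond $k$ are at most a tight factor times $e^{-(\kappa_{j+1}-\varepsilon)m}=o(r)$. So every limit $\sigma_a$ of blow-ups of $\mu_u$ at $\pi a$ is supported on $S(a)$. By (2), on the same support,
$$|x-\pi a|\le C|P_wx-P_w\pi a|+o(r)$$
with $C$ tight. Projection therefore commutes with the limit. With Step 1, the limiting blow-up of $P_w\mu$ is proportional to $DP_w(\pi a)_\#\sigma_a$.

**Step 3: periodicity.** Take $b$ from Lemma A.4, and draw further independent futures $w_1,w_2,\dots$. By Lemma A.4(a), Steps 1 and 2 apply to every $(b,w_l)$ as well as to every $(a,w_l)$. Approximating the measurable map $S$ by functions of finitely many symbols shows that the distance between $S(b)$ and $S(a)$ tends to zero in probability.

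Pass to a joint subsequential limit in law of all these blow-ups, together with
$$S=S(a),\qquad B_0=DP_w(\pi a),\qquad B_l=DP_{w_l}(\pi a),\qquad y=(\pi b-\pi a)/r .$$
The joint law of $S$ and the $B_l$ does not depend on $m$. In the limit $B_0y=0$, and $y\neq0$ with probability at least $1-\eta$. On that event $y\notin S$.

For $l\ge1$, the blow-ups of $P_{w_l}\mu$ at the images of $\pi a$ and $\pi b$ are proportional translates of each other. By (3), the constant and its inverse are tight. Step 2 now shows that $\sigma_a$ is proportional to the translate of $\sigma_b$ by
$$t_l=(B_l|_S)^{-1}B_ly\in S .$$
So translation by $t_l-t_1$ multiplies $\sigma_a$ by a positive constant. Polynomial growth forces this constant to be one.

Suppose $y\notin S$ and all $t_l$ lie in an affine hyperplane $\{f=c\}$ of $S$. Then the $k$-dimensional space
$$\{s+\theta y:\ s\in S,\ f(s)+\theta c=0\}$$
contains each nonzero vector $y-t_l\in\ker B_l$. All the $k$-forms defined by the $B_l$ vanish on this space. But by Proposition A.3 these forms almost surely span $\Lambda^k(\mathbb R^N)^*$, a contradiction. Hence the vectors $t_l-t_1$ span $S$. With probability at least $1-\eta$, the limiting blow-up $\varrho$ of $P_{w_1}\mu$ is therefore periodic under a lattice in $\mathbb R^k$.

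**Step 4: entropy.** Apply the integral in (4) to $P_w\mu$ and average over $w$. Call the result $E(R)$. Lemma A.2 gives $E(R)=d_jR+o(R)$. For fixed $t>1$, telescoping shows that the average of $E(R)-E(R-\log t)$ over $R$ tends to $d_j\log t$. By Fatou's lemma,
$$\mathbb E\log\int\psi(y/t)\,d\varrho(y)\le d_j\log t .$$
The integrand is nonnegative, and it is asymptotic to $k\log t$ when $\varrho$ is periodic. Dividing by $\log t$ and using Fatou's lemma again gives $(1-\eta)k\le d_j$. Since $\eta$ is arbitrary and $d_j\le k$, the proposition follows. ∎

### A.5 Proofs of Theorem 3.1, Corollary 3.2 and Theorem 5.1

*Proof of Theorem 3.1.* If $h_*=0$, use Lemma A.2. Otherwise let $j^*$ be the last index with $I_{j^*}>I_{j^*-1}$.

Whenever $j\ge1$ and $d_j=k_j$, the bound $d_{j-1}\le k_{j-1}$ gives $I_j>I_{j-1}$. Downward induction with Proposition A.5 therefore yields $d_j=k_j$ for all $j<j^*$. So $I_j-I_{j-1}$ equals $\kappa_j(k_j-k_{j-1})$ for $j<j^*$, is at most this value for $j=j^*$, and vanishes afterwards. This is the allocation that defines $\mathcal D$. Hence $d_J=\mathcal D(h_*)$. ∎

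*Proof of Corollary 3.2.* If $F_s(K)$ meets $F_{s'}(K)$ with $s\neq s'$, then $W^{-1}(v_s-v_{s'})\in(-2,2)^N$. This vector is centred Gaussian with covariance at least $|s-s'|^2I$.

Anderson's inequality [1] says that translating a centred Gaussian vector cannot increase the probability of a symmetric convex set. The event therefore has probability at most $\theta^N$. Outside the union of these events, $h_*=H(p)$. ∎

*Proof of Theorem 5.1.* We combine the transversality estimate of [23] with the differentiation argument of [21]. Put $L=\|W\|_{\rm op}$ and $z(a)=\phi^{-1}(\pi a)$. Let $\nu_s$ be the law of $z(a)$ given that $a$ ends in $s$.

The $v_s$ are free parameters. Fix $s\ne s'$ and vary $e=(v_s-v_{s'})/2$, keeping $v_s+v_{s'}$ and the other vectors fixed. Each $z(a)$ is $(1-L)^{-1}$-Lipschitz in $e$. If $a$ ends in $s$ and $b$ ends in $s'$, then $z(a)-z(b)-2e$ has Lipschitz constant at most $2L/(1-L)<2$. Hence
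$$\operatorname{Leb}\{e:|z(a)-z(b)|\le r\}\le Cr^N .$$
By Fubini and Fatou, for almost every $e$,
$$\liminf_{r\to0}r^{-N}\nu_{s'}(B(z,r))<\infty\quad\text{for $\nu_s$-almost every }z .$$
So $\nu_s$ is singular to the singular part of $\nu_{s'}$.

If the $\nu_s$ are pairwise singular, then $h_*=H(p)$. Otherwise $\mu$ has an absolutely continuous part, and exact dimensionality gives $N=\dim_I(\mu)=\mathcal D(h_*)\le\mathcal D(H(p))\le N$. The formula for $\sum\chi_i$ is the mean log-determinant of the Jacobian, with its sign reversed. ∎

### A.6 Gaussian reservoirs on short words

From now on Assumption 4.1 holds. Vectors in $\mathbb R^N$ carry the normalized norm $\|x\|=|x|/\sqrt N$, which also defines distances and Gram matrices. Put
$$\ell=\log N,\qquad m=\lceil\ell^{1/2}\rceil,\qquad n=\lceil\ell^2\rceil,\qquad n_0=M=\lceil\ell^4\rceil .$$
Constants $c,C>0$ do not depend on $N$.

For a finite word $u$, let $x_u$ be the state reached from $0$, let $z_u=\phi^{-1}(x_u)$, and let $D_u=\operatorname{diag}\phi'(z_u)$. Let $q_u$ be the value of (1) along $u$, started at $0$. Write $w|t$ for the prefix of $w$ of length $t$. For $|u|=n_0$ and $|w|=n$, define
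$$A_{u,w}=D_{u(w|n)}W\cdots D_{u(w|1)}W,\qquad \Gamma_{u,w}=\prod_{t=1}^n\gamma(q_{u(w|t)}) .$$

**Explorations.** We use Gaussian conditioning [3, 6]. An *exploration* reveals $W_{\rm in}$ and then queries products $Wy$, choosing each $y$ from what has been revealed. Orthonormalize the queries to obtain $e_1,e_2,\dots$. If a query adds no new direction, insert one by a fixed rule. Then the vectors $We_i/g$ are independent standard Gaussian vectors, and each is independent of everything revealed before it.

Given $\delta>0$, call $y\ne0$ *spread* if more than $\delta N$ coordinates of $Wy$ have modulus at least $N^{-4}\|y\|$.

**Lemma A.6.** *For some $\delta>0$, the following hold with probability tending to one.*

*(G1) $\|W\|_{\rm op}\le g+\frac12$, $\|W^{-1}\|_{\rm op}\le N^2$, and $\|v_s\|\le C$.*

*(G2) $|z_u|_\infty\le\ell^{2/3}$ for every word $u$. Hence $\|D_uWy\|\ge N^{-3}\|y\|$ for every $y$.*

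*(G3) $g\|\phi'(z_u)\|=\gamma(q_u)+O(N^{-1/4})$ for $|u|\le2n_0$.*

*(G4) $\|A_{u,w}\|_{\rm op}\le2\sqrt N\,\Gamma_{u,w}$ for all $|u|=n_0$ and $|w|=n$.*

*(G5) Let $|u|=n_0$ and $t\in\{m,m+1\}$. Any nonzero subspace $V$ is within distance $1/N$ of $x_{uw}$ for fewer than $2\dim V$ words $w\in\Sigma^t$.*

*(G6) For every $y\ne0$ and every word $u$, either $y$ or $D_uWy$ is spread.*

*Proof.* **Step 1: matrix bounds.** (G1) is standard [9, 10].

For $|u|\le C\ell$, explore the states along $u$. Each coordinate of $z_u$ is the inner product of a bounded coefficient vector with a standard Gaussian row of length $O(\ell)$. Such a row has squared length above $\ell^{5/4}$ with probability at most $e^{-c\ell^{5/4}}$. A union bound gives $|z_u|_\infty\le C\ell^{5/8}$ for these words. For longer words, keeping only the last $C\ell$ symbols changes $z_u$ by at most $1$ in Euclidean norm. This proves (G2).

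For small $\delta$, the lower tail of the least singular value [9] and a union bound give the following. Every submatrix of $W$ with $\lfloor\delta N\rfloor$ columns and $N-\lfloor\delta N\rfloor$ rows has least singular value at least $\delta$.

Suppose $\|y\|=1$ and $y$ is not spread. Then $y'=D_uWy$ is within $N^{-4}$ of a $\delta N$-sparse vector, and $N^{-3}\le\|y'\|\le1$. So $Wy'$ is at distance at least $\delta(N^{-3}-N^{-4})-N^{-4}>N^{-4}$ from all such vectors. This proves (G6).

**Step 2: a uniform law of large numbers.** Consider an exploration with at most $N^{1/10}$ queries. Let $G_1,\dots,G_N$ be the rows of its Gaussian matrix, augmented by the rows of $W_{\rm in}$. Let $f(s,t)$ be one of
$$\phi(s)\phi(t),\qquad \phi'(s)^2,\qquad \phi'(s)^2t^2 .$$
Apply Bernstein's inequality on a net of polynomially small mesh. Except with probability $e^{-N^{1/3}}$, the average $N^{-1}\sum_if(\xi\cdot G_i,\eta\cdot G_i)$ is within $N^{-1/4}$ of its expectation, simultaneously for all $|\xi|,|\eta|\le C$. The coefficients may thus depend on the answers. We apply this to the $e^{O(\ell^4)}$ explorations below.

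Explore the states along a word. The squared norm of the coefficient vector of $z_{us}$ is $g^2\|x_u\|^2+|s|^2$. It therefore follows (1) with error $O(N^{-1/4})$ per step. Contraction of (1) gives (G3).

Next explore also a tangent orbit $y_t$ started at a coordinate vector. Centred jointly Gaussian variables satisfy
$$\mathbb E\,\phi'(Z_1)^2Z_2^2\le\mathbb E\,\phi'(Z_1)^2\ \mathbb EZ_2^2,$$
because $\phi'(Z_1)^2$ decreases and $\mathbb E(Z_2^2\mid Z_1)$ increases with $|Z_1|$. So each step multiplies $\|y_t\|$ by at most $\gamma(q)+O(N^{-1/4})$, with the corresponding $q$. Bounding the operator norm by the Frobenius norm gives (G4).

**Step 3: linear independence of states.** Fix $u$ and explore its continuations up to depth $m+1$. This takes $N^{o(1)}$ queries. All these states have norm at least $c$, since $0\notin\Sigma$.

Suppose the Gram matrix $\mathsf G_t$ of $(x_{uw})_{|w|=t}$ is at least $\lambda I$. By Step 2, $\mathsf G_{t+1}$ is entrywise within $N^{-1/4}$ of the second-moment matrix of the scalars $\phi(Z_w+Z'_s)$. Here $(Z_w)$ is Gaussian with covariance $g^2\mathsf G_t$, and $(Z'_s)$ is an independent Gaussian family with covariance $s\cdot s'$.

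Write $Z_w=\tilde Z_w+\sigma G_w$, where $\sigma^2=g^2\lambda/2$ and the $G_w$ are independent standard normal variables. Then $\operatorname{Var}\tilde Z_w\ge c$. Put $f_\sigma=\mathbb E\,\phi'(\cdot+\sigma Z)$. Bessel's inequality in the $G_w$ and Gaussian integration by parts give
$$\mathbb E\Big(\sum_{w,s}\beta_{ws}\phi(Z_w+Z'_s)\Big)^2\ge\sigma^2\sum_w\mathbb E\Big(\sum_s\beta_{ws}f_\sigma(\tilde Z_w+Z'_s)\Big)^2\ge c\lambda|\beta|^2 .$$
For the last inequality, the $Z'_s$ are almost surely distinct. Distinct translates of the nonzero integrable function $f_\sigma$ are linearly independent, by the Fourier transform. Compactness in $\sigma\in[0,1]$ and $\operatorname{Var}\tilde Z_w\in[c,1]$ makes the constant uniform.

The entrywise errors have operator norm $N^{-1/4+o(1)}$. Induction gives $\mathsf G_t\ge e^{-C(t+1)}I\ge N^{-1}I$ for $t\le m+1$. For any $2\dim V$ of these states, the squared distances to $V$ therefore sum to at least $(\dim V)/N$. This proves (G5). ∎

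### A.7 Growth of every tangent direction

Suppose an exploration has revealed $W$ on a space $V$ with $\dim V\le\ell^7$, and that $\|W|_V\|_{\rm op}\le1$ and $\|v_s\|\le C$. A *stage* consists of $2n$ further queries. It reveals $W$ on $V\oplus V'$, where $V'\perp V$.

For $x\in(V\oplus V')\cap[-1,1]^N$, a unit vector $y\in V\oplus V'$, and $s\in\Sigma$, put
$$z=Wx+v_s,\qquad x^+=\phi(z),\qquad y^+=\phi'(z)\odot Wy,$$
where $\odot$ is the coordinatewise product. Define
$$\sigma(x)=\operatorname{dist}(x,V),\qquad \Delta(x,y)=\operatorname{dist}(y,V+\mathbb Rx).$$
Fix $0<\varepsilon<1/2$. Call the stage *sound* if the following hold whenever $|z|_\infty\le\ell^{2/3}$ and $\sigma(x)\ge N^{-2n}$:

- (S1) $\sigma(x^+)\ge\sigma(x)/N$.
- (S2) $\Delta(x^+,y^+)\ge(1-\varepsilon)g\|\phi'(z)\|\,\Delta(x,y)-N^{-9n}$.
- (S3) If $\sigma(x)\ge1/N$ and $y$ is spread, then $\Delta(x^+,y^+)\ge N^{-20}$.

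Thus (S3) creates a tangent component outside the explored space, and (S2) preserves it at the mean-field rate.

**Lemma A.7.** *Conditionally on the earlier exploration, a stage is sound with probability at least $1-e^{-cN}$, where $c=c(\varepsilon)>0$.*

*Proof.* **Step 1: reduction to fixed coefficients.** Identify $V'$ with $\mathbb R^{2n}$. Then $W|_{V'}=gG$ for a standard Gaussian $N\times2n$ matrix $G$ independent of the earlier exploration. We may assume $\|G\|_{\rm op}\le2\sqrt N$. Then $\|z\|\le C$, so $\|\phi'(z)\|\ge c$.

Write $x=x_V+\xi$ and $y=y_V+\theta_0\xi+\eta$, with $x_V,y_V\in V$ and with $\xi\perp\eta$ in $V'$. Then $\sigma(x)=|\xi|$ and $\Delta(x,y)=|\eta|$. Moreover,
$$z=b+gG\xi,\qquad Wy=b'+\theta_0z+gG\eta,$$
where $b,b'$ lie in the already known space $V+WV+\operatorname{span}\{v_s\}$. We must bound from below the norms of
$$\phi(z)-t\qquad\text{and}\qquad h=\phi'(z)\odot(b'+\theta_0z+gG\eta)-t-\theta\phi(z),$$
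for $t\in V$ and $\theta\in\mathbb R$.

The relevant parameters $(\xi,\eta,b,b',t,\theta_0,\theta)$ are bounded by $N^{3n}$. For the minimizing $t$ and $\theta$ in $h$, this uses (S1), which is proved first. The parameters range over a set of dimension $O(\ell^7)$. A net of mesh $N^{-20n}$ has $e^{O(\ell^{10})}$ points, and passing to it changes the displayed vectors by at most $N^{-15n}$. It therefore suffices to bound each failure probability by $e^{-cN}$ for fixed parameters. For fixed parameters, $G\xi$ and $G\eta$ are independent and have independent coordinates.

**Step 2: proof of (S1).** Failure forces $|z_i|\le2\ell^{2/3}$ and $|\phi(z_i)-t_i|\le2|\xi|N^{-1/2}$ for every $i$. On this range $\phi'\ge N^{-o(1)}$, and $z_i$ has density at most $C/|\xi|$. So each of these $N$ independent events has probability $o(1)$.

**Step 3: proof of (S2).** We may assume $\eta\ne0$. Condition on $G\xi$. By Anderson's inequality, the probability that $\|h\|<(1-\varepsilon)g\|\phi'(z)\||\eta|$ is at most
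$$\mathbb P\Big(\sum_i\phi'(z_i)^2Z_i^2<(1-\varepsilon)^2\sum_i\phi'(z_i)^2\Big)\le e^{-c\varepsilon^2N}.$$
Here the $Z_i$ are independent standard normal variables, and we used $\|\phi'(z)\|\ge c$ and $\phi'\le1$.

**Step 4: proof of (S3).** Condition on $G\eta$, and put $b''=b'+gG\eta$. Failure requires more than $\delta N$ indices with $\max(|b''_i|,|\theta_0|)\ge N^{-5}$, because $y$ is spread. These indices are determined by the conditioning. Failure also requires $|z_i|\le2\ell^{2/3}$ and $|h_i|\le N^{-19}$ at each of them. Now
$$h_i\cosh^2z_i=b''_i+\theta_0z_i-t_i\cosh^2z_i-\theta\sinh z_i\cosh z_i .$$
As a function of $z_i$, this belongs to the translation-invariant space spanned by $1,z,e^{2z},e^{-2z}$. Its coefficient norm is at least $cN^{-5}$, so its supremum on each unit interval in the relevant range is at least $N^{-6}$.

A nonzero function $f$ in this space cannot vanish together with its first three derivatives. Compactness and the usual sublevel estimate give
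$$\operatorname{Leb}\{|f|\le\tau\sup|f|\}\le C\tau^{1/3}$$
on each unit interval. The set where $|h_i|\cosh^2z_i\le N^{-18}$ thus has length $O(\ell N^{-4})$ within the relevant range. The density of $z_i$ is $O(N)$. So each of the more than $\delta N$ independent events has probability $o(1)$. ∎

**Proposition A.8.** *Fix $k$ and $0<\varepsilon<1/2$. With probability tending to one, the following holds for every $u\in\Sigma^{n_0}$ and every $k$-dimensional subspace $E$. The words $w\in\Sigma^n$ with*
$$\min_{y\in E,\ \|y\|=1}\|A_{u,w}y\|<e^{-4\varepsilon n}\,\Gamma_{u,w} \tag{5}$$
*have fewer than $\ell^7$ distinct prefixes of length $m$.*

*Proof.* **Step 1: every plan has a sound stage.** Fix nets of mesh $N^{-5n}$ in the set of orthonormal $k$-frames and in the unit sphere of $\mathbb R^k$. A *plan* consists of a word $u$, a frame $Y$ from the first net, and $M$ pairs $(w^i,c^i)$, with $w^i\in\Sigma^n$ and $c^i$ from the second net. There are $\exp O(N\ell^3)$ plans.

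A plan defines an exploration. First query the states along $u$. In stage $i$, query, for $0\le t<n$, the vectors
$$x_t=x_{u(w^i|t)}\qquad\text{and}\qquad y_t,\quad\text{where }y_0=Yc^i,\quad y_{t+1}=D_{u(w^i|t+1)}Wy_t .$$
The explored space always has dimension $O(\ell^6)$. By Lemma A.7, the probability that (G1) holds and all $M$ stages are unsound is at most $e^{-cN\ell^4}$. So with probability tending to one, (G1)–(G6) hold and every plan has a sound stage.

**Step 2: a plan made of exceptional words.** On this event, suppose that $\ell^7$ or more words satisfy (5) and have distinct prefixes of length $m$. Choose $Y$ approximating a frame of $E$.

Choose the $w^i$ successively among these words. By (G5), we can ensure that $x_m$ and $x_{m+1}$ are at distance at least $1/N$ from the space explored before stage $i$, since this excludes only $O(\ell^6)$ words. Choose $c^i$ so that $Yc^i$ approximates a minimizer in (5). Since $\Gamma_{u,w^i}\ge e^{-Cn}$, every stage then has
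$$\|y_n\|\le2e^{-4\varepsilon n}\Gamma_{u,w^i}. \tag{6}$$

**Step 3: contradiction.** Take a sound stage, and write $\Delta_t=\Delta(x_t,y_t)$. By (S1), $\sigma(x_t)\ge N^{-n}$ for $m\le t\le n$. By (G6), one of $y_m,y_{m+1}$ is spread. So (S3) and (G2) give
$$\Delta_{t_0}\ge N^{-3m-23}\qquad\text{for some }t_0\in\{m+1,m+2\}.$$
By (S2) and (G3), induction gives $\Delta_{t+1}\ge e^{-2\varepsilon}\gamma(q_{u(w^i|t+1)})\Delta_t$ for $t_0\le t<n$. The additive error in (S2) is negligible, because $\|y_t\|\le1$ and $\Delta_t\ge N^{-3m-23}e^{-Cn}$ throughout. Since $\gamma\le1$ and $m\ell=o(n)$,
$$\|y_n\|\ge\Delta_n\ge e^{-3\varepsilon n}\Gamma_{u,w^i}.$$
This contradicts (6). ∎

### A.8 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Work on the events of Lemma A.6 and Proposition A.8. For $w\in\Sigma^n$, let $\Phi_w$ be the corresponding composition.

**Step 1: from finite words to the attractor.** Let $x=\pi a\in K$, and let $u$ consist of the last $n_0$ symbols of $a$. Contraction gives
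$$\|D\Phi_w(x)-A_{u,w}\|_{\rm op}\le Cn\sqrt N\,(g+\tfrac12)^{n_0}=o(N^{-3n}).$$
By (G2), the estimates for $A_{u,w}$ hold for $D\Phi_w(x)$ up to a factor $1+o(1)$. Since (1) contracts,
$$\mathbb E_w\log\Gamma_{u,w}=-n\chi_\infty+O(1)$$
uniformly in $u$. Subadditivity and (G4) give $\chi_1\ge\chi_\infty-o(1)$.

**Step 2: infinite time.** The words satisfying (5) have total probability at most $\ell^7(\max_s p(s))^m=o(1/\ell)$. On these words, (G2) bounds the logarithmic contraction by $3n\ell$. Hence, for every $x\in K$ and every $k$-dimensional $E$,
$$\mathbb E_w\log\min_{y\in E,\ \|y\|=1}\|D\Phi_w(x)y\|\ge-n(\chi_\infty+5\varepsilon).$$
Apply this to successive input blocks. Each block is independent of the current state and of the current image of $E$. Logarithms of $k$-dimensional volumes add, so
$$\chi_1+\dots+\chi_k\le k(\chi_\infty+5\varepsilon).$$
Together with Step 1, this proves (i).

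**Step 3: dimension.** Fix $k>H(p)/\chi_\infty$. By (i) and Corollary 3.2, with probability tending to one,
$$\frac{H(p)}{\chi_k}\le\mathcal D(H(p))=\dim_I(\mu)\le\frac{H(p)}{\chi_1}.$$
This proves (ii). ∎

*Proof of Corollary 4.3.* With equal symbol norms, $\chi_\infty$ does not depend on $p$. Theorem 4.2 for uniform $p$, with exact dimensionality, gives the lower bound on $\dim_HK$.

Also $\Gamma_{u,w}=e^{-n\chi_\infty+O(1)}$ for every word. By (G4) and continuity of the derivative, for large $N$ every $\Phi_w$ with $|w|=n$ is $e^{-n(\chi_\infty-\varepsilon)}$-Lipschitz on sufficiently small balls centred in $K$. Start from a finite cover by such balls and iterate. After $t$ iterations, $K$ is covered by $O(|\Sigma|^{nt})$ balls of radius $O(e^{-nt(\chi_\infty-\varepsilon)})$, with constants independent of $t$. So its upper Minkowski dimension is at most $\log|\Sigma|/(\chi_\infty-\varepsilon)$. ∎
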